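# The cross J-function of a finitely dependent random set need not level off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the cross $J$-function of a stationary bivariate random closed set does beyond a finite range of dependence. On the line it converges exponentially fast, as it does in any dimension when the range is small enough. In dimension two or more, take two Boolean models of balls of fixed radii, the second subcritical, and let $p_1$ be the volume fraction of the first. We show that a uniformly continuous function $h$ is, up to an error vanishing at infinity, the function $J_{12}$ of a stationary finitely dependent coupling of these models if and only if $0<\liminf h\le\limsup h<1/p_1$. The coupling can be chosen isotropic, with $K_{12}$ and $J_{21}$ exactly as under independence.

*Keywords & Phrases:* area-interaction process, Boolean model, chaotic size dependence, coverage measure, finite dependence, $J$-function, $K$-function.

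## 1 Introduction

One attraction of the $J$-function of a point process is that, for a large class of models, it is constant beyond the range of interaction [12]. Its cross versions also carry information about range [13], although $J\equiv1$ does not characterise the Poisson process [2]. Van Lieshout [11] defined a cross $J$-function for random measures and random closed sets by replacing void probabilities with Laplace functionals. It accompanies a cross $K$-function that goes back to Stoyan and Ohser [18].

It is natural to ask whether this statistic also levels off when the set has a finite range of dependence. Monotonicity is proved in [11] for two compound models, whose range is infinite, but we know of no result on the behaviour at large distances under finite dependence. We show that the answer depends on the dimension. On the line, $J_{12}$ always converges. In higher dimensions it can follow any uniformly continuous curve that stays away from its trivial bounds, even when both components are Boolean models.

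Up to a constant, $J_{12}(t)$ is a coverage probability under a homogeneous external field applied in a ball of radius $t$. Non-convergence of such quantities is called chaotic size dependence, and has been studied for random couplings and random boundary conditions [4, 16]. Prescribed non-convergence as the temperature tends to zero is treated in [6]. In our examples the field is fixed, and the underlying law is finitely dependent and invariant under all isometries.

Our construction borrows three ideas: building reliable circuits from unreliable relays [15], controlling errors scale by scale [5], and the link between finite dependence and sums over disjoint connected objects [17]. The main difficulty is to accommodate infinitely many scales in a stationary model while keeping *exact* independence beyond one fixed distance.

Section 2 collects definitions and known results. In Section 3 we prove convergence in the cases mentioned in the abstract and state the main theorem. The coupling is constructed in Section 4 and its cross $J$-function is evaluated in Section 5.

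## 2 Random closed sets and their cross statistics

Write $\ell$ for Lebesgue measure, $B(x,t)$ for a closed ball, $B_t=B(0,t)$, $\kappa_d=\ell(B_1)$ and $U_r(A)=\bigcup_{x\in A}B(x,r)$. Let $X=(X_1,X_2)$ be a stationary bivariate random closed set in $\mathbb R^d$ with volume fractions $p_i=\mathbb P(0\in X_i)>0$, and set $\Phi_2(G)=\ell(X_2\cap G)/p_2$.

**Definition 1.** The cross statistics of $X$ are
$$
K_{12}(t)=\mathbb E[\Phi_2(B_t)\mid 0\in X_1],\qquad
J_{12}(t)=\frac{\mathbb E[e^{-\Phi_2(B_t)}\mid 0\in X_1]}{\mathbb E\,e^{-\Phi_2(B_t)}} .
$$
Interchanging the components gives $J_{21}$.

These are the expressions in [11, Theorem 6]. In that paper $J_{12}$ is introduced as a cumulant series, which equals the ratio when it converges absolutely. We return to the series after Theorem 3.

**Definition 2.** A random set or point process is *$R$-dependent* if its restrictions to any two compact sets at distance greater than $R$ are independent. It is *finitely dependent* if this holds for some $R<\infty$. In the bivariate case, a restriction comprises both components.

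For a bounded Borel set $G$, let $\mathbb Q_G$ be the probability measure with density proportional to $e^{-\Phi_2(G)}$ with respect to $\mathbb P$. Write $\mathbb Q_t$ and $\mathbb E_t$ when $G=B_t$. Then
$$
p_1J_{12}(t)=\mathbb Q_t(0\in X_1). \tag{1}
$$
As in [19], $\mathbb Q_G$ arises by taking an independent Poisson process $\Pi$ of intensity $1/p_2$ on $G$ and conditioning on $\Pi\cap X_2=\emptyset$. We call the conditioned $\Pi$ the *dual process*.

A Boolean model with parameters $(\lambda,r)$ is the set $U_r(N)$, where the germs $N$ form a Poisson process of intensity $\lambda$. It is *subcritical* if $\lambda$ is strictly below the percolation threshold. We need two known facts.

**Theorem 1.**

1. ([14]; see [7, Theorem 2.1].) In a subcritical Boolean model, overlapping grains connect a given unit cube to a given set at distance $u$ with probability at most $Ce^{-cu}$, for some $C,c>0$.
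2. ([7, Theorem 3.2], [9, Theorem 6.3].) Suppose that a Papangelou intensity is bounded by $\lambda$ and depends only on the points within distance $2r$. Then the Gibbs processes on a bounded set with any two boundary conditions can be realised as subsets of one Poisson process of intensity $\lambda$. Moreover, each point at which they disagree is joined to a point of the boundary conditions by steps of length at most $2r$ through Poisson points.

If $X_2=U_{r_2}(N_2)$ is a Boolean model, then $N_2$ is an area-interaction process [1] under $\mathbb Q_G$, and Theorem 1 has the following consequence.

**Lemma 1.** Let $X_2$ be a subcritical Boolean model with parameters $(\lambda_2,r_2)$, and let $\rho\ge1$. Consider the laws of $N_2\cap B(x,\rho)$ under $\mathbb Q_G$ and $\mathbb Q_{G'}$, either of which may be conditioned on $N_2\setminus B(x,2\rho)$. Their total variation distance is at most
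$$
Ce^{-c\rho}+\frac2{p_2}\,\ell\big((G\triangle G')\cap B(x,2\rho+r_2)\big).
$$

**Proof:** The Papangelou intensity at $z$ given $\phi$ is $\lambda_2\exp[-\ell(G\cap B(z,r_2)\setminus U_{r_2}(\phi))/p_2]\le\lambda_2$. By Theorem 1, changing the boundary condition outside $B(x,2\rho)$ costs at most the first term. Replacing $G$ by $G'$ changes the energy in $B(x,2\rho)$ by at most half the second term, and hence the law by at most that term. $\square$

## 3 Cross statistics beyond the range of dependence

### 3.1 Bounds and convergence

**Theorem 2.** Let $X$ be stationary and $R$-dependent, with positive volume fractions.

1. The function $K_{12}(t)-\kappa_dt^d$ is constant for $t\ge R$, and for all $t$,
$$
p_1e^{-\kappa_dR^d/p_2}\le p_1J_{12}(t)\le1-(1-p_1)e^{-\kappa_dR^d/p_2}.
$$
2. If $d=1$, put $\varrho=1-e^{-2R/p_2}$. If $d\ge2$, put $\varrho=2\kappa_dR^d/p_2$ and assume that $\varrho<1$. Then $J_{12}$ has a limit at infinity and
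$$
p_1|J_{12}(t)-J_{12}(\infty)|\le2\varrho^{\lfloor t/R\rfloor}.
$$

**Proof:** The claim about $K_{12}$ follows from Fubini's theorem. Let $E$ be the event $\{0\in X_1\}$ or its complement. It is independent of $\Phi_2(B_t\setminus B_R)$, so
$$
\mathbb E[1_Ee^{-\Phi_2(B_t)}]\ge e^{-\kappa_dR^d/p_2}\,\mathbb P(E)\,\mathbb E\,e^{-\Phi_2(B_t)} .
$$
This proves the first part.

For the second we use the swapping argument of [3]. The dual process $\Pi_t$ on $B_t$ has density proportional to $f(\phi)=\mathbb P(\phi\cap X_2=\emptyset)$ with respect to the Poisson law of intensity $1/p_2$. By (1), $p_1J_{12}(t)=\mathbb E\psi(\Pi_t)$, where $\psi(\phi)=\mathbb P(0\in X_1\mid\phi\cap X_2=\emptyset)$.

Take $\Pi_t$ and $\Pi_{t'}$ independent, with $t<t'$. Join points at distance at most $R$, and let $\mathcal C$ consist of the points of $\Pi_t\cup\Pi_{t'}$ connected to the origin. On the event $\mathcal C\subseteq B_t$, exchange the points of $\mathcal C$ between the two processes. This involution preserves the product of the Poisson laws. By $R$-dependence it preserves $f(\Pi_t)f(\Pi_{t'})$ and exchanges $\psi(\Pi_t)$ with $\psi(\Pi_{t'})$. Hence
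$$
p_1|J_{12}(t)-J_{12}(t')|\le\mathbb P(\mathcal C\not\subseteq B_t).
$$

Since $f$ is decreasing, the Harris–FKG inequality [10, Theorem 20.4] bounds the right-hand side by its value for a Poisson process of intensity $2/p_2$. For $d=1$, the event requires $\lfloor t/R\rfloor$ consecutive intervals of length $R$ on one side of the origin to be occupied. For $d\ge2$, it requires a self-avoiding path of $\lfloor t/R\rfloor$ steps from the origin, and the mean number of these is at most $\varrho^{\lfloor t/R\rfloor}$. $\square$

### 3.2 Prescribed asymptotics

**Theorem 3.** Let $d\ge2$. Consider Boolean models with positive parameters $(\lambda_1,r_1)$ and $(\lambda_2,r_2)$, the second subcritical. For a uniformly continuous function $h:[0,\infty)\to\mathbb R$, the following are equivalent.

1. There is a stationary, finitely dependent $X=(X_1,X_2)$ with these marginals such that $J_{12}(t)-h(t)\to0$ as $t\to\infty$.
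2. $0<\liminf_{t\to\infty}h(t)\le\limsup_{t\to\infty}h(t)<1/p_1$.

In that case $X$ can be chosen isotropic, with $K_{12}(t)=\kappa_dt^d$ and $J_{21}(t)=1$ for all $t\ge0$.

For example, $J_{12}(t)=1+\varepsilon\sin t+o(1)$ is possible for small $\varepsilon>0$. The statistic then reports positive and negative association alternately at arbitrarily large distances, whilst $K_{12}$ and $J_{21}$ report none. By Theorem 2 this cannot happen on the line, and in higher dimensions it needs a sufficiently large range.

The effect is not caused by divergence of the cumulant series in [11, Definition 7]. That series is the Taylor series about $0$, evaluated at $z=1$, of $\mathbb E[e^{-z\Phi_2(B_t)}\mid0\in X_1]/\mathbb Ee^{-z\Phi_2(B_t)}$. It converges absolutely if the denominator has no zero in $|z|\le1$.

To check this condition, tile space by cubes $Q$ of side $3r_2$ and expand the product of the factors $1+(e^{-z\Phi_2(Q\cap B_t)}-1)$. The denominator becomes a polymer partition function in which a connected set of $k$ cubes has weight at most $(e^{(3r_2)^d/p_2}-1)^k$ in modulus. Such a function is non-zero once the base of this power is below a constant depending on $d$ [8]. Thus, for fixed $p_2$ and small $r_2$, the series converges absolutely for all $t$ and every coupling.

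That 1 implies 2 is contained in Theorem 2. The next two sections prove the remaining claims.

## 4 A finitely dependent coupling

Truncating $h$, we may assume that $\beta\le p_1h\le1-\beta$ for some $0<\beta\le\min(p_1,1-p_1)$. From now on, $C$ and $c$ denote positive constants that depend only on $d$, $\lambda_i$, $r_i$ and $\beta$. The number $s_0$ is a power of two that is sufficiently large in terms of these parameters. Put
$$
q=d+3,\qquad m=6q,\qquad s_{n+1}=s_n^q,\qquad \epsilon_n=s_n^{-(d+1)q^2-1}.
$$

The idea is as follows. Under $\mathbb Q_t$, the germs of $X_2$ are depleted in $B_t$. We build variables that detect depletion reliably on every scale, yet have conditional mean zero unless germs are observed all along some sphere. From them we estimate the centre and radius of the depleted ball, and bias $X_1$ at the centre by an amount depending on the radius. Nearby spheres of equal radius intersect, so two distant observers cannot both see one in the same region. This will give finite dependence.

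### 4.1 Detecting depletion

**The frame.** By a Matérn process of scale $s$ we mean a Poisson process of intensity $(s/\log^2s)^{-d}$ from which all points with a neighbour within distance $s/\log^2s$ have been deleted. For large $s$:

- **(M1)** it is isometry invariant and $s$-dependent;
- **(M2)** a ball of radius $us$, $u\ge1$, contains at most $Cu^d\log^{2d}s$ points;
- **(M3)** a given ball of radius $s/2$ is empty with probability at most $\exp(-c\log^{2d}s)$.

For (M3), pack the ball with balls of radius $2s/\log^2s$. Independently and with a fixed positive probability, each contains a single Poisson point lying within half its radius of the centre. Such a point is retained.

Define $j_0$ by $2^{j_0}=s_1$, and for $j\ge j_0$ define $n=n(j)$ by $s_{n+1}\le2^j<s_{n+2}$. Take independent Matérn processes $S_n$ of scale $s_n$, $n\ge0$, and $H_j$ of scale $2^j$, $j\ge j_0$. Their points are called *stations* of level $n$ and *hubs* of order $j$.

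Each station of level $n$ has $k_n=\lceil\log^{2d+2}s_n\rceil$ *ports*, each of which will carry one variable. A station $y\in S_{n+1}$ also has an independent uniform unit vector $v_y$. It owns the spheres of radius $10s_{n+1}$ centred at
$$
y+i\,s_{n+1}^{3/4}v_y,\qquad i=1,\dots,mk_{n+1},
$$
with $m$ consecutive spheres belonging to each port. All the centres lie in $B(y,s_{n+1})$. Moreover,
$$
\text{no point is within distance }101s_n\text{ of three spheres of }y. \tag{2}
$$
Indeed, the squared distance to the $i$-th centre is quadratic in $i$ with leading coefficient $s_{n+1}^{3/2}$. Its values at three integers therefore span at least $s_{n+1}^{3/2}$, and cannot all be within $Cs_ns_{n+1}$ of $100s_{n+1}^2$.

Each sphere of a station of level $n+1$ requests $m$ ports from every station of $S_n$ within distance $s_n$ of it. Each hub $y\in H_j$ requests one port from every station of $S_{n(j)}\cap B(y,100\cdot2^j)$. By (M2) and (2), a station of level $n$ receives at most $C\log^{2d+1}s_n\le k_n$ requests. Independently of the other stations, it answers them by a uniformly random injection into its ports. In particular, no port is used twice.

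The stations, vectors, hubs and answers make up the *frame*. Let $N_2$ be an independent Poisson process of intensity $\lambda_2$.

**Port variables.** Let $k_*\le C\log^{4d+2}s_0$ be a deterministic bound on the total number of ports at stations of $S_0$ in a ball of radius $s_0$. Independently assign each germ of $N_2$ to at most one port, choosing each port at a station of $S_0$ within distance $s_0$ with probability $1/k_*$. Given the frame, the germs of the various ports and the unassigned germs form independent Poisson processes. Each port has mean count $\mu=\lambda_2\kappa_ds_0^d/k_*\ge s_0$.

Set $\zeta=1-\exp[-(r_2/\sqrt d)^d(1-p_2)/p_2]$. For a port $e$ of level $0$, let $E_e$ be the event that its count is at most $(1-\zeta/4)\mu$, and put
$$
\eta_e=\frac{1_{E_e}-\mathbb P(E_e)}{1-\mathbb P(E_e)} .
$$
To pass from level $n$ to level $n+1$, let
$$
\varphi_n(x_1,\dots,x_m)=\frac{\prod_i(x_i+\epsilon_n)-\epsilon_n^m}{(1+\epsilon_n)^m-\epsilon_n^m}.
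$$
For a sphere $\Sigma$ and a port $e$ of a station of level $n+1$, define
$$
\eta_\Sigma=1\{\Sigma\subseteq U_{s_n}(S_n)\}\prod_{z\in S_n\cap U_{s_n}(\Sigma)}\varphi_n(\eta_{z,1},\dots,\eta_{z,m}),\qquad
\eta_e=1-\prod_{\Sigma\text{ of }e}(1-\eta_\Sigma). \tag{3}
$$
Here $\eta_{z,1},\dots,\eta_{z,m}$ are the variables of the ports that $z$ gave to $\Sigma$.

Given the frame, every $\eta_e$ is a multi-affine polynomial without constant term in the variables of level $0$. For a port at $z\in S_n$, it involves only stations and germs in $B(z,12s_n)$. A uniform injection restricted to part of its domain is again uniform, so requests that are not involved do not affect its law. Together with (M1), this gives the following locality property.

- **(L)** Given $N_2$, the stations of $S_n$ in a set $A$, with their port variables, are independent of the hubs and of the stations of higher level. Their conditional law depends only on $N_2\cap U_{12s_n}(A)$, and does so covariantly under isometries. For sets more than $30s_n$ apart they are conditionally independent.

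Since $\mathbb Q_G$ only reweights $N_2$, property (L) also holds under $\mathbb Q_G$.

Let $F_n(x)$ be the event that either $S_n\cap B(x,s_n/2)$ is empty, or $\eta_e\ne1$ for some port at a station of $S_n\cap B(x,2s_n)$. Let $\mathbb L_n=(s_n/(2\sqrt d))\mathbb Z^d$. Every point is within distance $s_n/4$ of this lattice.

**Lemma 2.**

1. Port variables of level $n$ take values in $[-\epsilon_n,1]$.
2. If $B(x,20s_n)\subseteq G$, then $\mathbb Q_G(F_n(x))\le\epsilon_n$.
3. If $e$ is a port at $z\in S_n$ and $B(z,13s_n)\cap G=\emptyset$, then the $\mathbb Q_G$-mean of $\eta_e^+=\max(\eta_e,0)$ given the frame is at most $\epsilon_n$.

**Proof:** For $n=0$, part 1 follows from $\mathbb P(E_e)\le e^{-c\mu}$. Next, $\varphi_n$ maps $[-\epsilon_n,1]^m$ into $[-\epsilon_n^m,1]$, an interval closed under multiplication. Hence at level $n+1$,
$$
1\ge\eta_e\ge1-(1+\epsilon_n^m)^m\ge-\epsilon_n^q=-\epsilon_{n+1}.
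$$
In part 3, the germs in $B(z,12s_n)$ are still Poisson under $\mathbb Q_G$. So $\eta_e$ has mean zero, and part 1 gives the bound.

For part 2 we prove a stronger statement by induction. If $x_1,\dots,x_k$ are more than $100s_n$ apart and all $B(x_i,20s_n)\subseteq G$, then
$$
\mathbb Q_G\big(F_n(x_1)\cap\dots\cap F_n(x_k)\big)\le\epsilon_n^k. \tag{4}
$$

Let $n=0$. The dual process $\Pi$ has density proportional to $\exp[-\lambda_2\ell(U_{r_2}(\Pi))]$, and adding a point multiplies this by at least $1-p_2$. Tile space by cubes of diameter $r_2$. Given $\Pi$ outside it, a cube in $G$ contains a dual point with probability at least $\zeta$. The occupied cubes therefore contain an independent selection, with probability $\zeta$, of the cubes in $G$. Given $\Pi$, the germs are Poisson on the complement of $U_{r_2}(\Pi)$, so none lies in a selected cube.

Now $F_0(x_i)$ requires one of three things:

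- the ball $B(x_i,s_0/2)$ contains no station of $S_0$;
- the selected cubes fill less than a fraction $\zeta/2$ of $B(z,s_0)$ for some $z\in S_0\cap B(x_i,2s_0)$;
- at one of these stations, a Poisson count with mean at most $(1-\zeta/2)\mu$ exceeds $(1-\zeta/4)\mu$.

By (M2), (M3) and Chernoff's inequality, the three have probability bounds that sum to at most $\epsilon_0$. Reveal in turn the stations, the selection, and then $\Pi$ followed by the germs. For each cause, the events for different $i$ are conditionally independent at the corresponding stage. Summing over the choices of causes gives (4).

Assume (4) at level $n$, and suppose that $F_{n+1}(x)$ occurs although $B(x,s_{n+1}/2)$ contains a station of $S_{n+1}$. Then $\eta_\Sigma\ne1$ for all $m$ spheres of some port. Each of these is either not covered by $U_{s_n}(S_n)$ or uses a variable different from $1$. In both cases $F_n$ occurs at a point of $\mathbb L_n$ within $s_n/4$ of the sphere. By (2), we can choose $m/2$ of these points more than $100s_n$ apart.

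The chosen points lie in $B(x,14s_{n+1})$, which contains at most $s_n^{dq}\le\epsilon_n^{-1/2}$ lattice points. By (L), the events $F_n$ are independent of $S_{n+1}$. A union bound shows that the left-hand side of (4) at level $n+1$ is at most
$$
\big(\exp(-c\log^{2d}s_{n+1})+\epsilon_n^{m/4}\big)^k\le\epsilon_{n+1}^k. \qquad\square
$$

### 4.2 The conditional law of the first component

**Hubs.** Fix $y\in H_j$ and write $b=2^j$, $n=n(j)$ and $s=s_n$. For $z\in S_n\cap B(y,100b)$, let $\eta_z$ be the variable of the port that $z$ gave to $y$. Define a signed measure of total mass one on the subsets $T$ of these stations by
$$
\pi_y(T)=\prod_{z\in T}\eta_z\prod_{z\notin T}(1-\eta_z).
$$
Let $\pi_y^+$ be the probability measure obtained by using $\eta_z^+$ instead. There are at most $s^{dq^2}$ stations involved, and $s^{dq^2}\epsilon_n\le2^{-j}/s$. Hence
$$
\sum_T|\pi_y(T)-\pi_y^+(T)|\le(1+2\epsilon_n)^{s^{dq^2}}-1\le2^{-j}. \tag{5}
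$$

Let $V$ be the connected component of $U_s(T)$ containing $y$, with $V=\emptyset$ if there is none. We also write $\pi_y$ and $\pi_y^+$ for the induced measures on $V$. Say that $V$ *passes* if $B(y,30b)\subseteq V$, and that it *emits* if it does not pass but $B(y,10b)\subseteq V$. Put $Y_y=\pi_y(V\text{ passes})$.

For emitting $V$, let $W=\{x:B(x,40s)\subseteq V\}$ and set
$$
\hat x(V)=\frac1{\ell(W)}\int_Wx\,dx,\qquad \hat t(V)=\big(\ell(W)/\kappa_d\big)^{1/d}+\gamma_n .
$$
The constants $\gamma_n\ge0$ will be fixed in Lemma 5.

**Chains.** The *parent* of $y\in H_j$ is the nearest hub of $H_{j+1}$, provided it lies within distance $2^{j+1}$. Otherwise $y$ has no parent. The *domain* of $y\in H_{j_0}$ is
$$
D_y=\{x\in B(y,s_1):|x-y'|>|x-y|+4r_1\text{ for all }y'\in H_{j_0}\setminus\{y\}\}.
$$
By the triangle inequality, points of different such domains are more than $4r_1$ apart. The domain of a hub of higher order is the union of the domains of its children.

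Put $I(\tau)=[-p_1+\tau,\,1-p_1-\tau]$, and fix a uniformly continuous function $\theta:[0,\infty)\to I(\beta/2)$. For a configuration $N_1$, with $X_1=U_{r_1}(N_1)$, let
$$
\chi_x=\frac{1\{x\in X_1\}-p_1}{p_1(1-p_1)} .
$$
A *chain* $\omega$ consists of hubs $y_i\in H_i$, $j_0\le i\le j$, each the parent of its predecessor, together with an emitting set $V$ of $y_j$ whose *address* $\hat x(V)$ lies in $D_{y_{j_0}}$. Its weight is
$$
w_\omega=\chi_{\hat x(V)}\,\theta(\hat t(V))\,\pi_{y_j}(V)\prod_{i=j_0}^{j-1}Y_{y_i}.
$$
A family of chains is *disjoint* if no two share a hub. For a hub $y$, set
$$
Z_y=\sum_\Gamma\prod_{\omega\in\Gamma}w_\omega ,
$$
where $\Gamma$ runs through the disjoint families, including the empty one, that use only $y$ and its descendants.

**Lemma 3.** For any frame and port variables, $Z_y$ is a probability density with respect to the Poisson law of intensity $\lambda_1$ on $U_{r_1}(D_y)$.

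**Proof:** Under the Poisson law, the factors $\chi$ in a disjoint family are independent and centred, so $Z_y$ has mean one. It remains to show that $Z_y\ge0$.

Let $Z_y^\circ$ be the product of the $Z_z$ over the children $z$ of $y$. For $x\in D_y$, put $\nu_y^x=\chi_x$ if $y\in H_{j_0}$. Otherwise let $z$ be the child with $x\in D_z$ and put $\nu_y^x=Y_z\nu_z^x\prod_{z'\ne z}Z_{z'}$, the product being over the other children. Distinguishing whether a chain ends at $y$ gives
$$
Z_y=Z_y^\circ+\sum_{V\text{ emits},\ \hat x(V)\in D_y}\pi_y(V)\,\theta(\hat t(V))\,\nu_y^{\hat x(V)}. \tag{6}
$$
If $D_y$ is empty, $Z_y=1$.

Set $\delta_j=3\cdot2^{-j}/\beta$ and $\tau_j=\sum_{j_0\le i<j}\delta_i\le\beta/2$. We show by induction that, for $y\in H_j$,
$$
Z_y^\circ+u\nu_y^x\ge0\qquad\text{for all }x\in D_y,\ u\in I(\tau_j). \tag{7}
$$
For $j=j_0$ this holds because $\chi_x\in\{1/p_1,-1/(1-p_1)\}$.

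Assume (7) at order $j$. Taking $u=\pm\beta/2$ gives $|\nu_y^x|\le2Z_y^\circ/\beta$. If $u\in I(\tau_{j+1})$, then $u/(1-\delta_j)\in I(\tau_j)$, and therefore
$$
\delta_jZ_y^\circ\le Z_y^\circ+u\nu_y^x\le3Z_y^\circ/\beta. \tag{8}
$$
Passing and emitting are mutually exclusive. So by (6), $Z_y+uY_y\nu_y^x$ is the $\pi_y$-integral of expressions of the form bounded in (8). The positive part of $\pi_y$ has mass at least one, and by (5) its negative part has mass at most $2^{-j}$. Hence
$$
Z_y+uY_y\nu_y^x\ge(\delta_j-3\cdot2^{-j}/\beta)Z_y^\circ=0 .
$$
Taking $u=0$ gives $Z_y\ge0$. Multiplying by the densities of the siblings of $y$ gives (7) for its parent. $\square$

For $M\ge j_0$, call a hub a *root* if it has order $M$, or has lower order and no parent. Define $\mathbb P^{(M)}$ as follows. Given the frame, $N_2$ and the assignment of germs, the restrictions of $N_1$ to the disjoint sets $U_{r_1}(D_y)$, $y$ a root, are independent with densities $Z_y$. Elsewhere, $N_1$ is an independent Poisson process of intensity $\lambda_1$. All the rules commute with isometries, so the law of $(N_1,N_2)$ is stationary and isotropic.

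### 4.3 Finite dependence

**Lemma 4.** On each compact set, the law of $(N_1,N_2)$ under $\mathbb P^{(M)}$ is the same for all large $M$. The limit law is stationary, isotropic and $12s_0$-dependent. Under it, each $N_i$ is Poisson with intensity $\lambda_i$, and for every $x$ the whole of $N_1$ is independent of $N_2\cap B(x,r_2)$.

**Proof:** Let $A$ and $A'$ be compact sets at distance greater than $12s_0$. Let $f$ and $f'$ be bounded functions of the restrictions of $(N_1,N_2)$ to them. Write $\mathbb E^0$ for expectation when $N_1$ is Poisson and independent of everything else. Then
$$
\mathbb E^{(M)}[ff']=\mathbb E^0\Big[ff'\sum_\Gamma\prod_{\omega\in\Gamma}w_\omega\Big]. \tag{9}
$$
The sum is over disjoint families of chains with hubs of order at most $M$ and addresses in $U_{r_1}(A\cup A')$, since any other address contributes an independent centred factor.

Put $A_0=U_{s_0}(A)$. Here and below, primed sets are defined in the same way from $A'$. Because no hub or port is used twice, each product in (9) is multi-affine in the variables of level $0$. Given the frame, the variables at stations outside $A_0\cup A_0'$ are centred, and are independent of each other and of everything else in (9). We may therefore **set them to zero**, and recompute all other variables by (3).

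*Step 1: separation.* Define deterministic compact sets
$$
A_{n+1}=\{y:\text{some sphere of radius }10s_{n+1}\text{ centred in }B(y,s_{n+1})\text{ lies in }U_{s_n}(A_n)\},
$$
$$
\tilde A_j=\{y:B(y,10\cdot2^j)\subseteq U_{s_n}(A_n)\},\qquad n=n(j).
$$
We claim that
$$
\operatorname{dist}(A_n,A_n')>10s_n,\qquad
\operatorname{dist}(\tilde A_j,\tilde A_j')>20\cdot2^j,\qquad
\operatorname{dist}(\tilde A_j,\tilde A_{j+1}')>2^{j+1}. \tag{10}
$$

The first bound holds for $n=0$. Suppose it holds for $n$ but fails for $n+1$. Then the disjoint sets $U_{s_n}(A_n)$ and $U_{s_n}(A_n')$ contain spheres of radius $10s_{n+1}$ with centres at most $12s_{n+1}$ apart. As $d\ge2$, these spheres meet, a contradiction. The second bound follows from the first.

For the third, let $n=n(j)$ and suppose that $y\in\tilde A_j$ is within $2^{j+1}$ of $\tilde A_{j+1}'$. Then $B(y,10\cdot2^j)$ lies both in $U_{s_n}(A_n)$ and in $U_{s_{n'}}(A'_{n'})$, where $n'=n(j+1)$. This is impossible if $n'=n$. Otherwise $n'=n+1$ and $2^j=s_{n+2}/2$. Some point of $A'_{n+1}$ is then within $s_{n+1}$ of $y$, and its defining sphere lies both in $U_{s_n}(A_n')$ and in $B(y,10\cdot2^j)$. This is again impossible.

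*Step 2: ports and hubs.* Call a quantity *of type $A$* if it is unchanged when the variables of level $0$ at stations in $A_0'$ are set to zero as well. Define type $A'$ symmetrically. We claim that the port variables at $z\in S_n$ are of type $A$ if $z\in A_n$, of type $A'$ if $z\in A_n'$, and zero otherwise.

This is true for $n=0$. Assume it for $n$. Since $\varphi_n(0)=0$, a variable $\eta_\Sigma$ vanishes unless $\Sigma\subseteq U_{s_n}(A_n\cup A_n')$. Such a sphere is connected, so by (10) it lies in one of the two parts, say $U_{s_n}(A_n)$. Its owner then belongs to $A_{n+1}$, and it uses no station in $A_n'$. Since $A_{n+1}$ and $A'_{n+1}$ are disjoint, the claim follows for $n+1$.

For $y\in H_j$ and $n=n(j)$, the measure $\pi_y$ is thus carried by sets $T\subseteq A_n\cup A_n'$. Passing or emitting sets $V$ can arise only if $y\in\tilde A_j\cup\tilde A_j'$. If $y\in\tilde A_j$, then $V$ is determined by $T\cap A_n$, and summing over $T\cap A_n'$ gives a factor one. So $\pi_y(V)$ and $Y_y$ are of type $A$.

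*Step 3: factorisation.* By (10) and its symmetric counterpart, a chain of non-zero weight has all its hubs in the sets $\tilde A_i$, or all in the sets $\tilde A_i'$. In the first case its address lies in $B(y_{j_0},s_1)\subseteq U_{2s_0}(A)$, and hence in $U_{r_1}(A)$ rather than $U_{r_1}(A')$. Chains of the two kinds never share a hub. The sum in (9) is therefore a product $Z_AZ_{A'}$, where $Z_A$ is the sum obtained when $A'=\emptyset$.

Given the frame, $fZ_A$ and $f'Z_{A'}$ are independent, as they involve Poisson points in disjoint regions. The conditional mean of $fZ_A$ is determined by:

- the stations of $S_n$ in $U_{2s_n}(A_n)$, with their vectors;
- the hubs of $H_j$ in $U_{3\cdot2^j}(\tilde A_j)$, which decide the relevant parents and domains;
- the answers given by stations in $A_n$ to requests from the spheres of stations in $A_{n+1}$ and from hubs in the sets $\tilde A_j$.

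Given all positions and vectors, these answers are uniform injections, whatever other requests were made. They are independent of the corresponding answers for $A'$, which are given by different stations. After averaging over them, we are left with functions of the Matérn processes on regions that are separated by (10). These functions are independent by (M1). Hence
$$
\mathbb E^{(M)}[ff']=\mathbb E^0[fZ_A]\,\mathbb E^0[f'Z_{A'}]=\mathbb E^{(M)}f\;\mathbb E^{(M)}f' .
$$

*Step 4: the limit and the marginals.* By induction, $A_n\subseteq U_{12s_n}(A)$. For large $n$, the set $U_{s_n}(A_n)$ is therefore too small to contain a sphere of radius $10s_{n+1}$. So $A_n$ and $\tilde A_j$ are eventually empty, and $\mathbb E^0[fZ_A]$ is eventually constant in $M$. The limit law exists by Kolmogorov's extension theorem, and inherits invariance and $12s_0$-dependence.

The process $N_2$ is Poisson by construction. Finally, take $f'=1$ and suppose that $f$ depends on $N_2$ only through $N_2\cap B(x,r_2)$. In (9) we may then set to zero all variables of level $0$ at stations outside $B(x,r_2+s_0)$. The sets $\tilde A_j$ built from $B(x,r_2)$ are all empty, so by Step 2 all weights vanish and $\mathbb E^{(M)}f=\mathbb E^0f$. $\square$

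Under the limit law, $X=(U_{r_1}(N_1),U_{r_2}(N_2))$ has the required marginals and is $R$-dependent for $R=12s_0+2\max(r_1,r_2)$. Each event $\{x\in X_2\}$ is independent of $X_1$. Consequently $K_{12}(t)=\kappa_dt^d$ and $J_{21}\equiv1$.

## 5 The cross J-function of the coupling

We first show that a hub of the right order locates the depleted ball with vanishing error.

**Lemma 5.** Work under $\mathbb Q_t$, conditionally on all hubs. Let $y\in H_j$, $b=2^j$, $|y|\le2b$ and $t\ge14b$, and draw $V$ from $\pi_y^+$.

1. With probability at least $1-C2^{-j}$, the set $V$ passes or emits, passes if $t\ge33b$, and emits if $t\le29b$.
2. The constants $\gamma_n$ can be chosen, independently of $\theta$, so that the following holds for each $\varepsilon>0$. The probability that $V$ emits with $|\hat x(V)|+|\hat t(V)-t|>\varepsilon$ tends to zero as $j\to\infty$, uniformly in the hubs and in $14b\le t\le33b$.

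**Proof:** Write $n=n(j)$ and $s=s_n$. Apply Lemma 2(2) to the points $x\in\mathbb L_n\cap B(y,100b)$ with $B(x,20s)\subseteq B_t$; by (L), conditioning on the hubs makes no difference. Apply Lemma 2(3) to the stations of $S_n$ in $B(y,100b)\setminus B_{t+13s}$. There are at most $s^{dq^2}$ of each. Thus, with probability at least $1-C2^{-j}$,
$$
B_{t-21s}\cap B(y,99b)\subseteq U_s(T)\subseteq B_{t+14s}. \tag{11}
$$
Since $21s\le b$, part 1 follows.

Now let $t\le33b$, so that $s^q\le t\le33s^{q^2}$. Let every station of $S_n$ independently choose a uniform port $e$, and retain the station with probability $\eta_e^+$. Call the resulting set $T^*$. We may take $T=T^*\cap B(y,100b)$. The law of $T^*$ does not depend on the hubs and is rotation invariant. Put
$$
W^*=\{x:B(x,40s)\subseteq U_s(T^*)\},\qquad \Delta=(B_t\setminus B_{t-61s})\setminus W^* .
$$
On the event (11) we have $B_{t-21s}\subseteq V$. Any ball of radius $40s$ in $U_s(T)$ has its centre in $B_{t-26s}$, and so lies in $V$. Therefore $W=B_t\setminus\Delta$ on this event.

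The event $\{x\in W^*\}$ depends only on $T^*\cap B(x,41s)$. By (L) and Lemma 1 with $\rho=53s$, two such events at distance greater than $200s$ have covariance at most $Ce^{-cs}$ in modulus. For every measurable $f$ with $|f|\le1$ on $B_t$, it follows that
$$
\operatorname{Var}\int_\Delta f(x)\,dx\le Ct^{d-1}s^{d+1}+Ct^{2d}e^{-cs}=o(t^{2d-2}). \tag{12}
$$
By rotation invariance, $\int_\Delta x\,dx$ has mean zero. Applying (12) to the coordinates of $x/t$ shows that the centroid of $B_t\setminus\Delta$ tends to $0$ in probability.

For the radius, fix a unit vector $v$ and put
$$
\gamma(t)=\int_0^{61s}\mathbb Q_t\big((t-u)v\notin W^*\big)\,du,\qquad \gamma_n=\gamma(s_{n+1}).
$$
In polar coordinates, $\mathbb E_t\ell(\Delta)=d\kappa_dt^{d-1}(\gamma(t)+O(s^2/t))$. By (12) with $f=1$,
$$
\big(\ell(B_t\setminus\Delta)/\kappa_d\big)^{1/d}-t+\gamma(t)\to0\quad\text{in probability}.
$$
Finally, compare $B_t$ with the ball of radius $s_{n+1}$ that touches it from the inside at $tv$. Within $B(tv,170s)$, the two differ by a set of volume at most $Cs^{d+1}/s_{n+1}$. Property (L) and Lemma 1 give
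$$
|\gamma(t)-\gamma_n|\le Cs^{d+2-q}+Cse^{-cs}\to0. \qquad\square
$$

**Proof of Theorem 3:** It remains to evaluate $J_{12}$ and to choose $\theta$.

At most one hub of $H_{j_0}$ has a domain that meets $B(0,2r_1)$. Call it $y_{j_0}$ and its domain $D$, with $D=\emptyset$ if there is no such hub. Its successive ancestors $y_j$ satisfy $|y_j|\le2^{j+1}$. By (M3), the probability that $y_j$ exists but has no parent is at most $2^{-j}$.

Let $g(x)=\mathbb E^0[1\{0\in X_1\}\chi_x]$. This is the correlation function of the first Boolean model. It is continuous, bounded by $g(0)=1$, and vanishes outside $B(0,2r_1)$. Define
$$
\sigma(V)=1\{V\text{ emits},\ \hat x(V)\in D\}\,g(\hat x(V))\,\theta(\hat t(V)),
$$
$$
\bar Y_j=\prod_{i=j_0}^jY_{y_i},\qquad \Xi_j=\bar Y_{j-1}\sum_V\pi_{y_j}(V)\,\sigma(V).
$$
Here $\bar Y_{j_0-1}=1$, and $\bar Y_j=\Xi_j=0$ if $y_j$ does not exist. By (5), $|\bar Y_j|\le2$.

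A disjoint family has at most one address in $B(0,2r_1)$. So only the empty family and single chains contribute to the conditional probability that $0\in X_1$. By (1), for $M$ large enough in terms of $t$,
$$
p_1J_{12}(t)=p_1+\mathbb E_t\sum_{j=j_0}^M\Xi_j . \tag{13}
$$

*Hubs of fixed order.* For $t\ge33\cdot2^j$, Lemma 5(1) and (5) give
$$
\mathbb E_t|\Xi_j|\le C2^{-j}\|\theta\|_\infty,\qquad
\mathbb E_t\big[1\{0\in D\}\,|\bar Y_j-\bar Y_{j-1}|\big]\le C2^{-j}. \tag{14}
$$
Given $N_2$, the means of $\Xi_j$ and $1\{0\in D\}\bar Y_j$ are bounded functions of the germs in a fixed ball. By Lemma 1 with $\rho=t/3$, their $\mathbb Q_t$-expectations converge as $t\to\infty$. In view of (14), we may define
$$
\Lambda(\theta)=\sum_{j\ge j_0}\lim_{t\to\infty}\mathbb E_t\Xi_j,\qquad
a=\lim_{j\to\infty}\lim_{t\to\infty}\mathbb E_t\big[1\{0\in D\}\bar Y_j\big].
$$
The first formula defines a linear functional, of norm at most $C/s_1$, on all bounded uniformly continuous functions. The number $a$ does not depend on $\theta$, and $|a-1|\le C/s_1+\mathbb P(0\notin D)$.

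If $0\notin D$, then either $H_{j_0}$ misses $B(0,s_1)$, or two points of its underlying Poisson process in $B(0,2s_1)$ have norms within $4r_1$ of each other. By (M3) and the mean number of such pairs,
$$
|a-1|\le Cs_1^{-1}\log^{4d}s_1. \tag{15}
$$

*Hubs of large order.* Fix $k\ge j_0$ and let $t\ge33\cdot2^{k+1}$. Take $M$ so large that also $2^M\ge t$. Let the sets $V_j$, for the existing ancestors with $k<j\le M$, be governed by the product of the signed measures $\pi_{y_j}$. Let $\sigma^*$ be the value of $\sigma$ at the first $V_j$ that does not pass, and zero if there is none. Then $\sum_{j>k}\Xi_j$ equals $\bar Y_k$ times the integral of $\sigma^*$. By (5), replacing every $\pi_{y_j}$ in this integral by $\pi_{y_j}^+$ changes it by at most $C2^{-k}$.

After this replacement, discard an event of probability at most $C2^{-k}$. On the remaining event, if $D\ne\emptyset$, all $y_j$ with $j>k$ and $14\cdot2^j\le t$ exist and behave as in Lemma 5(1). The last of them emits. Hence the first $V_j$ that does not pass emits, and its order is one of the at most two for which $14\cdot2^j\le t<33\cdot2^j$.

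By Lemma 5(2), its estimates satisfy $\hat x\to0$ and $\hat t-t\to0$ in probability as $t\to\infty$. The law of $D$ does not depend on $t$, and almost surely $0\notin\partial D$. Since $g$ is continuous and $\theta$ is uniformly continuous, $\sigma^*-1\{0\in D\}\theta(t)\to0$ in probability on the remaining event. Combining this with (13) and (14),
$$
\limsup_{t\to\infty}\big|p_1J_{12}(t)-p_1-\Lambda(\theta)-a\theta(t)\big|\le C2^{-k}.
$$
As $k$ is arbitrary,
$$
p_1J_{12}(t)=p_1+\Lambda(\theta)+a\theta(t)+o(1). \tag{16}
$$

*Choice of $\theta$.* Consider the operator $\theta\mapsto a\theta+\Lambda(\theta)$ on the Banach space of bounded uniformly continuous functions. By (15) and the bound on $\Lambda$, it is within $\beta/4$ of the identity when $s_0$ is large. The function $p_1h-p_1$ takes values in $I(\beta)\subseteq[-1,1]$. The Neumann series therefore yields a solution of
$$
a\theta+\Lambda(\theta)=p_1h-p_1
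$$
within distance $\beta/2$ of the right-hand side. This $\theta$ takes values in $I(\beta/2)$, as Section 4.2 requires, and (16) becomes $J_{12}(t)=h(t)+o(1)$. $\square$

## 6 Conclusion

For a stationary bivariate random closed set, finite dependence makes the centred cross $K$-function eventually constant in every dimension. It forces the cross $J$-function to converge only on the line. In higher dimensions, with the Boolean marginals of Theorem 3, the only constraint on a uniformly continuous asymptotic shape is that it stays away from $0$ and $1/p_1$. One range $R$ serves for all shapes that keep a given distance from these bounds. Persistent variation of the theoretical $J_{12}$ therefore does not imply long-range dependence.

Subcriticality entered only through Lemma 1, and we do not know whether it can be dropped. Our construction uses auxiliary randomness on all scales, and we have not determined which shapes are possible when $X$ must be a bounded-range function of a marked Poisson process. Finally, the effect is carried by configurations that are exponentially rare in the volume of the ball, so we make no claim that estimates from windows of moderate size would show it.
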